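\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\EML}{EML}
\DeclareMathOperator{\dist}{dist}

\title{EML Trees Approximate Sobolev Functions at the Rate $(n\log^2 n)^{-(s-k)/d}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
EML (Exp-Minus-Log) trees are formulas built from a single binary operation that combines an exponential and a logarithm. Germany, Abdo and Bakarji showed that real parametrized EML trees with $n$ atoms and depth $O(n)$ approximate $W^{s,\infty}$ functions of $d$ variables in $W^{k,\infty}$ with error $O(n^{-(s-k)/d}\log^k n)$. We improve the error to $O((n\log^2 n)^{-(s-k)/d})$, on the closed cube and with depth $n^\gamma$ for any fixed $\gamma>0$. Logarithmic depth already gives $O((n\log n)^{-(s-k)/d})$. We also prove a matching lower bound of order $(n\log^2 n)^{-(s-k)/d}$ for trees of any depth whose evaluation stays within the numerical range $2^{\mathrm{poly}(n)}$, as ours does. A larger exponent of $n$ would require a doubly exponential range.
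\end{abstract}

\section{Introduction}

Once a compositional model is known to be universal, the next task is to find how its error depends on its size. For the unit ball of $W^{s,\infty}([0,1]^d)$ and the uniform norm, the benchmark is $n^{-s/d}$, the best rate for $n$ parameters chosen continuously from the target \cite{DHM}. Deep networks can do better by storing many bits in each weight and extracting them during evaluation \cite{BMM,BHLM,Y18,YZ,Siegel}. These constructions reuse intermediate results many times. A symbolic expression is a tree, and it must pay for a subexpression again at every use.

The size of real formulas has been studied in complexity theory, notably by Gashkov \cite{G84,G86} and by Tur\'an and Vatan \cite{TV}. With an absolute value gate and arbitrary real constants, Vegner and Gashkov \cite{VG} realize every Boolean function of $m$ variables by a formula of size $O(2^{m/2})$. Recently, Vozmishchev \cite{V} determined the order of the number of bits needed to describe approximations of Lipschitz functions by expressions over $\{+,-,\times,\div,\exp\}$, in a language with a repetition construct. He asked what happens when nodes are counted and constants are free.

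We study the node count for trees built from Odrzywo{\l}ek's operation $e^u-\ln v$ \cite{eml}, in the real six-parameter form introduced by Germany, Abdo and Bakarji \cite{GAB}. This operation is monotone in each argument, so it cannot fold its input as the absolute value does. Adapting the $\tanh$ construction of \cite{DLM}, Theorem~1 of \cite{GAB} provides trees of size and depth $O(N^d)$ with error $O(N^{-(s-k)}\log^kN)$ in $W^{k,\infty}((0,1]^d)$. A corollary there treats the closed cube, without a stated rate. To our knowledge this is the best available estimate for EML trees, and \cite{GAB} leaves open whether much smaller trees suffice.

Our contributions are the following.
\begin{itemize}
\item We construct trees of size $n$ and depth $D$ with error $O((n\log n\,\log(D/\log n))^{-(s-k)/d})$ on the closed cube, simultaneously for all $k<s$ (Theorem~\ref{thm:upper}). This is below the benchmark rate in every dimension, even at logarithmic depth.
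\item We prove a lower bound for trees of any shape and depth. It depends on the numerical range $B$ of the tree only through $\log\log B$ (Theorem~\ref{thm:lower}).
\item We conclude that $(n\log^2n)^{-(s-k)/d}$ is the exact order of approximation in the range $B=2^{\mathrm{poly}(n)}$ (Corollary~\ref{cor:sharp}).
\end{itemize}

\section{Sharp Approximation Theorem}

As in \cite{GAB}, an \emph{atom} is a function
\[
\EML_\theta(u,v)=\theta_1\exp(\theta_2u+\theta_3)+\theta_4\ln(\theta_5v+\theta_6),\qquad \theta\in\R^6 .
\]
An \emph{EML tree} is a finite binary tree whose leaves are coordinates $x_i$ and whose internal nodes are atoms, each with its own parameters. Its \emph{size} is the number of atoms, and its \emph{depth} is the largest number of atoms on a path from the root to a leaf. Every argument of a logarithm must be positive throughout $\Omega=[0,1]^d$.

\begin{defi}
Let $B\ge2$. An EML tree is \emph{$B$-bounded} if all its parameters have modulus at most $B$ and every atom satisfies, at every $x\in\Omega$,
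\[
\exp(\theta_2u+\theta_3)\le B,\qquad B^{-1}\le\theta_5v+\theta_6\le B .
\]
\end{defi}

By compactness, every tree is $B$-bounded for some $B$. The condition places no limit on the precision of the parameters. Below, $\log$ is the binary logarithm and $\mathcal U_s$ is the unit ball of $W^{s,\infty}(\Omega)$.

\subsection{Statement of the Theorems}

\begin{thm}[Upper bound in $W^{k,\infty}(\Omega)$]\label{thm:upper}
Let $s,d\in\N$. There are constants $A_0,C,n_0>0$, depending only on $s$ and $d$, with the following property. For $n\ge n_0$, $C\log n\le D\le n$ and $f\in\mathcal U_s$, there is a $2^{n^{A_0}}$-bounded EML tree $T$ of size at most $n$ and depth at most $D$ such that
\[
\|f-T\|_{W^{k,\infty}(\Omega)}\le C\Big(n\,\log n\,\log\frac{D}{\log n}\Big)^{-(s-k)/d}
\qquad\text{for all integers }0\le k<s .
\]
\end{thm}

\begin{thm}[Lower bound in $W^{k,\infty}(\Omega)$]\label{thm:lower}
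Let $s,d\in\N$ and let $0\le k<s$ be an integer. There is $c=c(s,d)>0$ such that, for all $n\ge2$ and $B\ge2$, some $f\in\mathcal U_s$ satisfies
\[
\|f-T\|_{W^{k,\infty}(\Omega)}\ge c\,\big(n\,\log n\,\log(n\log B)\big)^{-(s-k)/d}
\]
for every $B$-bounded EML tree $T$ of size at most $n$.
\end{thm}

\subsection{Outline of the Proofs}

Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}, after the preparations of Appendices~\ref{app:notation}--\ref{app:pou}. A piecewise polynomial approximant on a grid of mesh $1/N$ can be described by $O(N^d)$ bits. The task is to retrieve these bits with far fewer than $N^d$ atoms.

We start from the identity $z+z^2=(z+\frac12)^2-\frac14$, in whose right side $z$ occurs once. With $z=e^{\lambda u}$, it gives a block that reads $u$ once and approximates $\max\{u,2u\}$. Chains of such blocks produce staircases that still read their input once (Appendix~\ref{app:blocks}).

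In Appendix~\ref{app:poly} we place a staircase with $K$ steps at each node of a complete binary tree of height $L$. A node receives two numbers with a common leading digit in base $K$. Depending on control inputs, it returns that digit or one of two independently prescribed remainders. Thus no real degree of freedom is lost, and the next level can extract further digits. The $2^L$ leaves, each read once, hold $L2^{L-1}$ digits, or $\frac12L\log K$ bits per leaf. Both $L$ and $\log K$ can be of order $\log N$ while the control inputs remain cheap. Finally, $2^d$ shifted approximants are joined by the partition of unity of Appendix~\ref{app:pou}, whose derivatives carry no logarithmic factor.

For Theorem~\ref{thm:lower}, we show in Appendix~\ref{app:rational} that the value of a tree is close to a rational function of its parameters of degree $(n\log B)^{O(\log n)}$, whatever its depth. Replacing the gates one at a time, as is done for networks in \cite{T17}, would give a degree exponential in the depth. Instead we cut the tree at a central node, as in Brent's depth reduction \cite{Brent}. The part above the cut is a monotone function of one variable. We recover it by interpolation at points obtained by running that part backwards. Both the points and the values there are given by formulas of at most half the size. Appendix~\ref{app:lower} concludes by counting sign patterns, following \cite{Warren,GJ,Y17}.

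\subsection{Corollary and Remarks}

\begin{cor}[Exact order]\label{cor:sharp}
Fix $A\ge A_0$, $0<\gamma\le1$ and $0\le k<s$. Let $\mathcal T_n$ be the set of $2^{n^A}$-bounded EML trees of size at most $n$ and depth at most $n^\gamma$. Then, as $n\to\infty$,
\[
\sup_{f\in\mathcal U_s}\ \inf_{T\in\mathcal T_n}\|f-T\|_{W^{k,\infty}(\Omega)}\asymp(n\log^2n)^{-(s-k)/d}.
\]
\end{cor}

\begin{proof}
Take $D=n^\gamma$ in Theorem~\ref{thm:upper} and $B=2^{n^A}$ in Theorem~\ref{thm:lower}.
\end{proof}

The case $\gamma=1$ puts no restriction on the depth. Table~\ref{tab:compare} restates the bounds in terms of the accuracy.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
 & Size & Depth & Domain\\
\midrule
\cite[Theorem 1]{GAB} & $O(M\log^{kd/(s-k)}M)$ & order of the size & $(0,1]^d$\\
Theorem~\ref{thm:upper} & $O(M/\log M)$ & $O(\log M)$ & $[0,1]^d$\\
Corollary~\ref{cor:sharp} & $\Theta(M/\log^2M)$ & $O(M^\gamma)$ & $[0,1]^d$\\
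\bottomrule
\end{tabular}
\caption{Trees with error $\eps$ in $W^{k,\infty}$ on $\mathcal U_s$, where $M=\eps^{-d/(s-k)}$.}
\label{tab:compare}
\end{table}

\begin{rem}
For a general $f\in W^{s,\infty}(\Omega)$, subtract a Taylor polynomial of degree $s-1$ and rescale. Written in the positive variables $1+x_i$, the polynomial is a tree of size $O(1)$ by Appendix~\ref{app:exact}. Hence the error estimate of Theorem~\ref{thm:upper} holds with an additional factor $|f|_{W^{s,\infty}}$, the numerical range now depending on $f$. Unlike \cite{GAB}, we do not compute the dependence of the constants on $s$ and $d$.
\end{rem}

\begin{rem}
By Theorem~\ref{thm:lower}, a worst-case error $O(n^{-(1+\delta)(s-k)/d})$ with $\delta>0$ requires $\log\log B\ge c\,n^\delta/\log n$ for large $n$.
\end{rem}

\section{Discussion}

We have determined the approximation order of real EML trees on Sobolev balls in the numerical range $2^{\mathrm{poly}(n)}$. Although nothing can be reused in a tree, an atom holds on average $\log^2n$ usable bits, up to constants, and it cannot hold more. The construction relies on finely tuned parameters. We report no experiments and make no claim that training finds such trees.

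Several questions remain. We do not prove a matching lower bound that is uniform in $B$. The Pfaffian method of \cite{KM} needs no bound on $B$, but its capacity estimate is of order $n^4$. We also do not know whether the dependence on $D$ in Theorem~\ref{thm:upper} is optimal for $D=n^{o(1)}$. Lastly, Theorem~\ref{thm:lower} uses the monotonicity of the real atom, and it does not cover the complex and absolute-value variants mentioned in \cite{GAB}.

\appendix

\section{Notation}\label{app:notation}

We write $u_+=\max\{u,0\}$ and
\[
|g|_{W^{k,\infty}}=\max_{|\alpha|=k}\|\partial^\alpha g\|_{L^\infty},\qquad
\|g\|_{W^{k,\infty}}=\max_{|\alpha|\le k}\|\partial^\alpha g\|_{L^\infty}.
\]
The positive constants $c,C$, and those implied by $O(\cdot)$, depend at most on $s$ and $d$ and may change from line to line. The cubes of \emph{level} $j$ are the $2^{jd}$ dyadic subcubes of $\Omega$ of side $2^{-j}$. All formulas are trees, and the size of a formula is its number of gates.

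\section{Useful Lemmas}

\begin{lem}[{\cite[Chapter VI]{Stein}}]\label{lem:ext}
Every $f\in\mathcal U_s$ has an extension $\tilde f$ with $\|\tilde f\|_{W^{s,\infty}(\R^d)}\le C$.
\end{lem}

\begin{lem}\label{lem:LK}
If $Q$ is a cube of side at least $t>0$, $g\in C^{s+1}(Q)$ and $|\alpha|\le s$, then
\[
\|\partial^\alpha g\|_{L^\infty(Q)}\le C\big(t^{-|\alpha|}\|g\|_{L^\infty(Q)}+t^{s+1-|\alpha|}|g|_{W^{s+1,\infty}(Q)}\big).
\]
\end{lem}

\begin{proof}
On each subcube of side $t$, compare $g$ with a Taylor polynomial of degree $s$, rescale, and use the equivalence of norms on such polynomials.
\end{proof}

\begin{lem}[\cite{Warren}]\label{lem:warren}
If $\mu\ge p$, then $\mu$ real polynomials of degree at most $\Delta$ in $p$ variables take at most $(4e\Delta\mu/p)^p$ sign vectors in $\{-1,1\}^\mu$.
\end{lem}

\section{Required Building Blocks}\label{app:blocks}

\subsection{Exact Blocks}\label{app:exact}

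Constants and the maps $\theta_1\exp(\theta_2u+\theta_3)$ and $\theta_4\ln(\theta_5u+\theta_6)$ each take one atom. The unused input is any leaf, and the unused term is set to $0\cdot\exp0$ or $0\cdot\ln1$. Let $Y\ge2$. If $a,b,c,u,v\in[-Y,Y]$, a shift of the kind suggested in \cite{GAB} gives the three-atom block
\[
au+bv+c=a\exp\big(\ln(u+2Y)\big)+\ln\big(\exp(bv+c-2aY)\big).
\]
For $u,v\in[e^{-Y},e^Y]$ we then obtain $uv$ and $u/v$ as $\exp(\ln u\pm\ln v)$. These blocks are $e^{O(Y^2)}$-bounded on the stated inputs.

For $\lambda\ge1$ let $\sigma(u)=\lambda^{-1}\ln(1+e^{\lambda u})$, which takes two atoms. The identity
\begin{equation}\label{eq:key}
u+\sigma(u)=\lambda^{-1}\ln\Big(\exp\big(2\ln(e^{\lambda u}+\tfrac12)\big)-\tfrac14\Big)
\end{equation}
expresses $u+\sigma(u)$ with four atoms. For $|u|\le Y$, both blocks are $e^{O(\lambda Y)}$-bounded and $\sigma(u)\ge e^{-O(\lambda Y)}$. \emph{Every block above reads each of its inputs once.}

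The function $\ln(1+e^z)-z_+$ and its derivatives decay exponentially as $z\to\pm\infty$. By scaling, for $0\le j\le s+1$,
\begin{equation}\label{eq:sigma}
0<\sigma(u)-u_+\le\lambda^{-1}e^{-\lambda|u|},\qquad
|\sigma^{(j)}(u)|\le C\lambda^{j-1}e^{\lambda u}\quad\text{if }u\le0 .
\end{equation}
Also, $\sigma$ is $1$-Lipschitz and $|\sigma^{(j)}|\le C\lambda^{j-1}$ on $\R$ for $1\le j\le s+1$. For $j\le s$, the $j$th derivative of $\ln^s(1+e^z)$ is $O((1+|z|)^{s-j})$. Therefore, uniformly in $\lambda\ge1$,
\begin{equation}\label{eq:sigmapower}
|(\sigma^s)^{(j)}(u)|\le C\qquad(|u|\le2,\ 0\le j\le s).
\end{equation}

\subsection{Ramp Formulas}

We design the approximant in a piecewise polynomial model and smooth it afterwards.

\begin{defi}
A \emph{ramp formula} has variables or real constants at its leaves, and gates of three kinds:
\[
au+bv+c,\qquad \rho(u)=u+u_+,\qquad u_+v_+ .
\]
The gate $\rho$ has a single input. The formula is \emph{$R$-regular} at a point if its constants, its coefficients and the values of all its nodes at that point have modulus at most $R$, and every input of a gate of the last two kinds has modulus at least $1/R$.
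\end{defi}

The function $u_+$ is the gate $u_+1_+$. Regularity is checked gate by gate, so $R$ does not accumulate under composition. We always assume that a ramp formula has at least one gate.

Given $R$, put $\lambda=R^4$ and
\[
\chi(u)=2R-\sigma\big(4R-\sigma(u+2R)\big).
\]
This function is $1$-Lipschitz and takes values in $[-3R,3R]$. By \eqref{eq:sigma}, $|\chi(u)-u|\le2\lambda^{-1}e^{-\lambda R}$ for $|u|\le R$. The \emph{smoothing} $U^\lambda$ of a ramp formula $U$ is obtained by replacing $(\cdot)_+$ with $\sigma$ in all gates and applying $\chi$ after every gate.

\begin{lem}[Smoothing]\label{lem:smooth}
Let $R\ge C$. Let $U$ be a ramp formula on $\Omega$ whose size, constants and coefficients are at most $R$ in modulus.
\begin{enumerate}
\item[(a)] $U^\lambda$ is an $\exp(R^{O(1)})$-bounded EML tree whose size and depth are at most $C$ times those of $U$. Moreover, $|U^\lambda|\le3R$ and $\|U^\lambda\|_{W^{s+1,\infty}(\Omega)}\le e^{R^2}$.
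\item[(b)] Suppose that, on a cube $Q\subset\Omega$ of side at least $1/R$, the formula $U$ is $R$-regular and equals a polynomial of degree at most $s$. Then $\|U^\lambda-U\|_{W^{s,\infty}(Q)}\le e^{-R^2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Because of $\chi$, all inputs of smoothed gates lie in $[-3R,3R]$, everywhere on $\Omega$. Each smoothed gate is thus a composition of $O(1)$ blocks from Appendix~\ref{app:exact} with $Y=R^{O(1)}$. For $\rho$ we use \eqref{eq:key}, so no input is duplicated. On $[-3R,3R]^2$, the derivatives of a smoothed gate up to order $s+1$ are at most $R^{O(1)}$. By the chain rule and induction, a subformula of depth $l$ has derivatives of order $1\le j\le s+1$ bounded by $R^{Clj}$. Since $l\le R$, this proves (a).

At a point of $Q$, evaluate a smoothed gate on the exact inputs of the corresponding gate of $U$. By regularity and \eqref{eq:sigma}, the error is at most $CRe^{-R^3}$. Smoothed gates are $CR$-Lipschitz on $[-3R,3R]^2$, so
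\[
\|U^\lambda-U\|_{L^\infty(Q)}\le(CR)^{R+1}e^{-R^3}\le e^{R^2-R^3}.
\]
Lemma~\ref{lem:LK} with $t=e^{-3R^2}$ now bounds the norm in (b) by $C(e^{(3s+1)R^2-R^3}+e^{-2R^2})\le e^{-R^2}$.
\end{proof}

\subsection{Staircases, Triangle Waves and Tables}

A \emph{staircase} is a continuous piecewise affine function $S:\R\to\R$ with finitely many breakpoints and slopes in $\{\frac12,1,2\}$, whose slope doubles or halves at each breakpoint.

\begin{lem}[Staircases]\label{lem:stair}
A staircase $S$ with breakpoints $z_1<\dots<z_p$ is computed by a ramp formula of size $O(p+1)$ that has no product gates and reads its input $u$ once. The formula is $CR$-regular at $u$ if $R\ge1$, $|S(0)|,|u|,|z_i|\le R$ and $|u-z_i|\ge1/R$ for all $i$.
\end{lem}

\begin{proof}
Put $z_0=-\infty$ and $z_{p+1}=\infty$. Let $S_i$ be the function that agrees with $S$ to the left of $z_{i+1}$ and is affine to the right of $z_i$. Then $S_0$ is affine, $S_p=S$, and
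\[
S_i=S(z_i)+\rho\big(S_{i-1}-S(z_i)\big)\quad\text{or}\quad
S_i=S(z_i)-\tfrac12\rho\big(S(z_i)-S_{i-1}\big),
\]
according as the slope doubles or halves at $z_i$. The input of this $\rho$ has modulus between $\frac12|u-z_i|$ and $2|u-z_i|$.
\end{proof}

From here to the end of Appendix~\ref{app:upper}, $J$ and $\kappa$ are integers and
\begin{equation}\label{eq:params}
N=2^J,\quad J\ge C,\qquad K=2^\kappa,\quad 1\le\kappa\le J/4 .
\end{equation}
\emph{Regular} will mean $N^{O(1)}$-regular. The set
\[
X=\{y\in\Omega:\dist(Ny_i,\Z)\ge\tfrac1{16}\text{ for all }i\}
\]
consists of $N^d$ cubes, called \emph{cores}. Let $\tau(u)=\dist(u,2\Z)$ and $\xi_j(y)=(\tau(2^jy_i))_{i\le d}$. The map $\xi_j$ sends each cube of level $j$ affinely onto $\Omega$. We compute it by composing triangle waves, as in \cite{T16}. Staircases make the cost much smaller than the number of teeth.

\begin{lem}[Triangle waves]\label{lem:wave}
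For $0\le j\le J$, the function $\tau(2^ju)$ on $[0,1]$ is computed by a ramp formula of size $O(N^{1/8})$ and depth $O(J)$ without product gates. Its constants, coefficients and node values are $O(1)$ on $[0,1]$. It is regular wherever $\dist(Nu,\Z)\ge\frac1{16}$.
\end{lem}

\begin{proof}
Let $a\le256$ be a positive integer. On $[0,a]$, the function $\frac12(\tau(z)+3z)$ agrees with a staircase $S$ with breakpoints $1,\dots,a-1$. So $\tau(au)=2S(au)-3au$ is computed on $[0,1]$ with $O(1)$ gates and two readings of $u$. Since $\tau(a\tau(z))=\tau(az)$, a composition of $\lceil j/8\rceil$ such formulas computes $\tau(2^ju)$, with size $O(2^{j/8})$. At each stage the input of $S$ is congruent to $\pm2^{j'}u$ modulo $1$ for some $j'\le j$. Under the stated condition, its distance from $\Z$ is at least $1/(16N)$.
\end{proof}

\begin{lem}[Tables]\label{lem:table}
Let $0\le j\le J$, and attach a number in $[-N,N]$ to each cube of level $j$. There is a ramp formula of size $O(2^{jd})$ and depth $O(J)$ with the following property. At every $y\in\Omega$ whose coordinates have distance at least $1/(16N)$ from $2^{-j}\Z$, it is regular and returns the number attached to the cube containing $y$.
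\end{lem}

\begin{proof}
For $1/(16N)\le|u|\le1$, the formula $(16Nu+\frac12)_+-(16Nu-\frac12)_+$ is regular and equals $\mathbf 1_{u>0}$. Let $t$ be the sum of the $2d$ such tests for the faces of a cube. The indicator of the cube is $(2t-4d+1)_+$, which is regular because $2t-4d+1$ is odd. Multiply the indicators by the given numbers and add them in a balanced tree of affine gates.
\end{proof}

\section{Constructing Piecewise Polynomials}\label{app:poly}

\subsection{The Decoder}

Let $S$ be the staircase with $S(z)=z$ for $z\le4$ whose slope alternates between $1$ and $2$ at the breakpoints $4,8,\dots,8K-4$. For $a\in\{0,\dots,K-1\}$ and $0\le z\le4$,
\begin{equation}\label{eq:S}
S(8a+z)=12a+z,\qquad S(8a+4+z)=12a+4+2z .
\end{equation}
A \emph{decoder node} with inputs $u,v$ and \emph{controls} $(c_1,c_2,c_3,c_4)$ returns
\[
S(c_1u+c_2)-c_3v+c_4 .
\]
Let $\Gamma_L$ be the complete binary tree of height $L$ made of such nodes, with leaf values $r_1,\dots,r_{2^L}$. A \emph{query} assigns one of the following five settings to each node.
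\[
\begin{array}{l|cccc}
 &c_1&c_2&c_3&c_4\\ \hline
\text{first}&8K&0&12K&0\\
\text{second}&8K&4&12K&-6\\
\text{digit}&K&-K&0&K-\frac14\\
\text{left}&1&-K&0&K\\
\text{right}&0&0&1&K-1
\end{array}
\]

\begin{lem}[Decoder]\label{lem:decoder}
For each $L\ge0$ there are $2^L$ \emph{value queries} and $L2^{L-1}$ \emph{digit queries} with the following property. Prescribe a number in $[0,1]$ for each value query and a digit in $\{0,\dots,K-1\}$ for each digit query. Then there is $r\in[0,1]^{2^L}$ for which $\Gamma_L$ returns each prescribed number exactly and each prescribed digit with error at most $\frac18$. Under all these queries, every node value lies in $[-1,K]$, and every input of $S$ has distance at least $1$ from the breakpoints.
\end{lem}

\begin{proof}
For $L=0$ the tree is a leaf and the claim is clear. The tree $\Gamma_{L+1}$ consists of a root and two copies of $\Gamma_L$.

For each value query $q$ of $\Gamma_L$, apply $q$ to both copies and give the root the setting first, second or digit. This defines two value queries and one digit query of $\Gamma_{L+1}$. Let $t_1,t_2\in[0,1]$ and $a$ be the answers prescribed for them. We prescribe for $q$, in the left and right copies respectively,
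\[
u=\frac{8a+2+t_2-t_1}{8K}\in[0,1],\qquad v=\frac{12a+2+t_2-2t_1}{12K}\in[0,1].
\]
By \eqref{eq:S}, the three outputs are
\begin{align*}
S(8Ku)-12Kv&=t_1,\\
S(8Ku+4)-12Kv-6&=t_2,\\
S(Ku-K)+K-\tfrac14&=a+\tfrac18(t_2-t_1).
\end{align*}
The inputs of $S$ lie in $[8a+1,8a+3]$, $[8a+5,8a+7]$ and $[-K,0]$ respectively.

Each digit query of $\Gamma_L$ gives two more digit queries. Apply it to one copy, apply a fixed value query to the other, and give the root the setting left or right accordingly. The input of $S$ is then nonpositive, and the output is $u$ or $K-1-v$. To obtain the digit $a$, prescribe $a$ in the left copy or $K-1-a$ in the right copy.

Each query of each copy has received exactly one prescription, so the induction hypothesis supplies the leaves. There are $2^{L+1}$ value queries and $2^L+L2^L=(L+1)2^L$ digit queries.
\end{proof}

\subsection{Storing an Array of Bits}

We split the address of a bit into a coarse and a fine part, in the manner of Lupanov's synthesis of Boolean formulas. The coarse part selects the leaves of the decoder, and the fine part selects the query.

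\begin{lem}[Storage]\label{lem:memory}
Let $0\le j\le J$, and attach a bit to each cube of level $j$. There is a ramp formula, regular on $X$, that returns at each $y\in X$ the bit of the cube containing $y$. It has depth $O(KJ)$ and size
\[
O\Big(\frac{2^{jd}}{\kappa J}+N^{d/2}\Big).
\]
\end{lem}

\begin{proof}
Put $h=\lfloor J/8\rfloor$. For $j<h$, Lemma~\ref{lem:table} suffices, so let $j\ge h$. Let $L$ be the least positive integer with $\kappa L2^{L-1}\ge2^{hd}$. Then $L\le hd$, whence $2^L\ge2^{hd}/(dJ^2)$ and $L\ge J/16$ for large $J$. By minimality,
\begin{equation}\label{eq:L}
2^L\le C\,\frac{2^{hd}}{\kappa J}.
\end{equation}

A cube of level $j$ is determined by a pair $(P,t)$, where $P$ is its ancestor of level $j-h$ and $t$ is its image under $\xi_{j-h}$, a cube of level $h$. By the choice of $L$, there is an injection $t\mapsto(q(t),\pi(t))$, where $q(t)$ is a digit query of $\Gamma_L$ and $\pi(t)\in\{0,\dots,\kappa-1\}$. For each $P$, prescribe digits so that the binary digit in position $\pi(t)$ of the answer to $q(t)$ is the bit of $(P,t)$. Prescribe $0$ for the value queries, and let $r(P)$ be the vector given by Lemma~\ref{lem:decoder}.

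Replace the $i$th leaf of $\Gamma_L$ by the table $P\mapsto r_i(P)$, evaluated at $y$. Compute any function of $t$, in particular each control of $q(t)$, by a table of level $h$ evaluated at $\xi_{j-h}(y)$. Lemma~\ref{lem:table} applies to both kinds of tables when $y\in X$. Compute $S$ by Lemma~\ref{lem:stair}. For the products by controls, write
\[
c_1u=(c_1')_+(u+2)_+-2c_1,\qquad c_1'=\begin{cases}c_1,&c_1\ge1,\\-1,&c_1=0,\end{cases}
\]
where $c_1'$ has its own table, and treat $c_3v$ likewise. Each decoder node still reads each child once. By the last assertion of Lemma~\ref{lem:decoder}, we obtain a formula $V$ that is regular on $X$. Its value is within $\frac18$ of the prescribed digit $a$.

It remains to select a bit of $a$. For $\iota=a+K\pi\in\{0,\dots,K\kappa-1\}$, let $b_\iota$ be the binary digit of $a$ in position $\pi$. There is a staircase $\tilde S$ with $O(K\kappa)$ breakpoints such that
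\[
\tilde S(z)=z+b_\iota/8\qquad\text{for }|z-\iota|\le\tfrac14 .
\]
Indeed, use slope $1$ except in the middle of the gaps where $b_\iota$ changes. There insert a piece of slope $2$ and length $\frac18$, or of slope $\frac12$ and length $\frac14$. With $z=V+K\pi(t)$, the formula $8(\tilde S(z)-z)$ returns the required bit. It is regular on $X$ and contains two copies of $V$.

By \eqref{eq:L}, the leaf tables have total size $O(2^L2^{(j-h)d})=O(2^{jd}/(\kappa J))$. There are $O(2^L)$ tables in $t$, each of size $O(2^{hd}N^{1/8})$ including its copies of the triangle wave. The remaining gates number $O(2^LK+K\kappa)$. Since $2^L\le2^{hd}\le N^{d/8}$ and $K\le N^{1/4}$, the last two contributions are $O(N^{d/2})$. The depth is $O(J+KL+K\kappa)=O(KJ)$.
\end{proof}

\subsection{Quantized Polynomials}

We now use the classical multiscale quantization of piecewise polynomials; see \cite{Siegel} for its use with networks.

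\begin{lem}\label{lem:poly}
Let $\|g\|_{W^{s,\infty}(\Omega)}\le C$. There is a ramp formula $H$ of size $O(N^d/(\kappa J))$ and depth $O(KJ)$ that is regular on $X$, equals a polynomial of degree less than $s$ on each core, and satisfies there
\[
|\partial^\alpha(g-H)|\le CN^{|\alpha|-s}\qquad(|\alpha|<s).
\]
\end{lem}

\begin{proof}
For a cube $Q$ of level $j$, let $t_Q$ be the Taylor polynomial of $g$ of degree $s-1$ at its center. We define polynomials $p_Q$ by induction on $j$. Let $Q'$ be the parent of $Q$, with $p_{Q'}=0$ if $j=0$. On $Q$ write
\[
t_Q-p_{Q'}=2^{-js}\sum_{|\nu|<s}a_{Q,\nu}\,\xi_j^\nu .
\]
Round $a_{Q,\nu}$ to a nearest integer $m_{Q,\nu}$ and put $p_Q=p_{Q'}+2^{-js}\sum_\nu m_{Q,\nu}\xi_j^\nu$ on $Q$. The difference $t_Q-p_Q$ involves only the rounding errors of this step. Hence, by Taylor's theorem,
\begin{equation}\label{eq:taylor}
|\partial^\alpha(g-p_Q)|\le C2^{j(|\alpha|-s)}\quad\text{on }Q\qquad(|\alpha|<s),
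\end{equation}
with $C$ independent of $j$. Applied to $Q'$, this gives $|t_Q-p_{Q'}|\le C2^{-js}$ on $Q$, a bound that also holds for $j=0$. By the equivalence of norms on polynomials, $|m_{Q,\nu}|\le C$.

Thus, for fixed $j$ and $\nu$, the array $(m_{Q,\nu})_Q$ is a signed sum of $O(1)$ arrays of bits. On $X$, the piecewise polynomial of level $J$ is therefore a sum over $0\le j\le J$ of $O(1)$ terms of the form
\[
\pm2^{-js}\,\big(2b(y)-1\big)_+\,\big(\xi_j(y)^\nu\big)_+ ,
\]
where $b$ is a formula from Lemma~\ref{lem:memory} at level $j$. The products, including those forming $\xi_j^\nu$, are regular, because $2b-1=\pm1$ and the coordinates of $\xi_j$ are at least $1/(16N)$ on $X$. The total size is
\[
O\Big(\sum_{j\le J}\frac{2^{jd}}{\kappa J}+JN^{d/2}\Big)=O\Big(\frac{N^d}{\kappa J}\Big),
\]
and the depth is $O(KJ)$. The error bound is \eqref{eq:taylor} with $j=J$.
\end{proof}

\section{Constructing the Partition of Unity}\label{app:pou}

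Fix $R=N^{C_0}$ and $\lambda=R^4$. We take $C_0=C_0(s,d)$ so large that Lemma~\ref{lem:smooth} applies to the formulas of Lemmas~\ref{lem:wave} and~\ref{lem:poly} on every core.

Let $\zeta$ be the smoothing of the formula for $\tau(Nu)$. That formula has depth $O(J)$. Its smoothed gates are $O(1)$-Lipschitz, and on the exact inputs they err by at most $3/\lambda$, for every $u\in[0,1]$. After enlarging $C_0$, we therefore have
\begin{equation}\label{eq:zeta}
|\zeta(u)-\tau(Nu)|\le N^{O(1)}/\lambda\le\tfrac1{32}\qquad(0\le u\le1).
\end{equation}
Define the positive functions
\[
w(u)=\sigma\big(\zeta(u)-\tfrac18\big)^s\,\sigma\big(\tfrac78-\zeta(u)\big)^s,\qquad W(y)=\prod_{i=1}^dw(y_i).
\]

\begin{lem}\label{lem:pou}
$W$ is an $\exp(R^{O(1)})$-bounded EML tree of size $O(N^{1/8})$ and depth $O(J)$, and $W\ge\exp(-R^{O(1)})$ on $\Omega$. For $|\alpha|\le s$:
\begin{enumerate}
\item[(a)] $W(y)\ge c$ if $\dist(Ny_i,\Z)\ge\frac14$ for all $i$;
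\item[(b)] $|\partial^\alpha W|\le CN^{|\alpha|}$ on $\Omega$;
\item[(c)] $|\partial^\alpha W|\le e^{-R^3}$ on $\Omega\setminus X$.
\end{enumerate}
\end{lem}

\begin{proof}
The first sentence follows from Lemma~\ref{lem:smooth}(a) and Appendix~\ref{app:exact}. Note that $\dist(Nu,\Z)=\min\{\tau(Nu),1-\tau(Nu)\}$. If this distance is at least $\frac14$, both inputs of $\sigma$ are at least $\frac3{32}$ by \eqref{eq:zeta}, which gives (a).

If the distance is at least $\frac1{16}$, Lemma~\ref{lem:smooth}(b) gives $|\zeta^{(j)}(u)|\le2N^j$ for $1\le j\le s$. Then \eqref{eq:sigmapower} and the chain rule give $|w^{(j)}(u)|\le CN^j$ for $0\le j\le s$. If the distance is less than $\frac1{16}$, one input of $\sigma$ is at most $-\frac1{32}$. By \eqref{eq:sigma} and Lemma~\ref{lem:smooth}(a),
\[
|w^{(j)}(u)|\le\lambda^{O(1)}e^{sR^2}e^{-\lambda/32}\le e^{-2R^3}\qquad(0\le j\le s).
\]
Taking products over the coordinates proves (b) and (c).
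\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
\textbf{Step 1. Definition of the approximant.}
Let $J,\kappa$ satisfy \eqref{eq:params}, and let $\tilde f$ be the extension from Lemma~\ref{lem:ext}. For $\omega\in\{0,1\}^d$ put
\[
y_\omega(x)=\frac x2+\frac\omega{2N},\qquad g_\omega(y)=\tilde f\Big(2y-\frac\omega N\Big).
\]
Then $y_\omega(\Omega)\subset\Omega$ and $g_\omega\circ y_\omega=f$. Let $H_\omega$ be the formula of Lemma~\ref{lem:poly} for $g_\omega$, and define
\[
Z=\sum_\omega W\circ y_\omega,\qquad T=\frac1Z\sum_\omega(WH_\omega^\lambda)\circ y_\omega .
\]

\textbf{Step 2. The error.}
For each $x\in\Omega$ there is $\omega$ such that all coordinates of $Ny_\omega(x)$ have distance at least $\frac14$ from $\Z$. By Lemma~\ref{lem:pou}(a) and (b), $Z\ge c$ and $|\partial^\alpha(1/Z)|\le CN^{|\alpha|}$ for $|\alpha|\le s$. We claim that
\[
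\big|\partial^\alpha\big(W(g_\omega-H^\lambda_\omega)\big)\big|\le CN^{|\alpha|-s}\quad\text{on }\Omega\qquad(|\alpha|<s).
\]
On $X$ this follows from the Leibniz rule and Lemmas~\ref{lem:poly}, \ref{lem:smooth}(b) and~\ref{lem:pou}(b). Outside $X$, Lemmas~\ref{lem:smooth}(a) and~\ref{lem:pou}(c) bound the left side by $Ce^{R^2-R^3}$. Since $f-T=Z^{-1}\sum_\omega(W(g_\omega-H_\omega^\lambda))\circ y_\omega$, the Leibniz rule gives
\begin{equation}\label{eq:error}
\|f-T\|_{W^{k,\infty}(\Omega)}\le CN^{-(s-k)}\qquad(0\le k<s).
\end{equation}

\textbf{Step 3. The EML tree.}
Write
\[
T=\frac1Z\sum_\omega\big(W\cdot(H_\omega^\lambda+4R)\big)\circ y_\omega-4R .
\]
The factors, the sum and $Z$ all lie between $\exp(-R^{O(1)})$ and $CR$, so the blocks of Appendix~\ref{app:exact} apply. Substituting $y_\omega$ costs $O(1)$ atoms per leaf. Hence $T$ is an $\exp(N^{O(1)})$-bounded EML tree and, for some $C_1=C_1(s,d)$,
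\begin{equation}\label{eq:cost}
\text{size}(T)\le C_1\frac{N^d}{\kappa J},\qquad\text{depth}(T)\le C_12^\kappa J .
\end{equation}

\textbf{Step 4. Conclusion.}
Let $\kappa=\lfloor\frac1{8d}\log(D/\log n)\rfloor$. This is at least $1$ if the constant in the hypothesis $D\ge C\log n$ is large. Let $J$ be the largest integer with $2^{Jd}\le n\kappa\log n/(2dC_1)$. For $n\ge n_0$,
\[
\frac{\log n}{2d}\le J\le2\log n,\qquad\kappa\le\frac{\log n}{8d}\le\frac J4,
\]
so \eqref{eq:params} holds. By \eqref{eq:cost}, the size is at most $n$ and the depth is at most $2C_1(D/\log n)^{1/8}\log n\le D$. Since $N\le n^2$, the tree is $2^{n^{A_0}}$-bounded for a suitable $A_0$. Finally, $N^d\ge c\,n\log n\log(D/\log n)$, and \eqref{eq:error} is the asserted estimate.
\end{proof}

\section{Approximating Trees by Rational Functions}\label{app:rational}

All constants in this appendix are absolute. A quotient of polynomials has \emph{degree at most $\Delta$} if its numerator and denominator do.

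\subsection{Invertible Gates}

To run a formula backwards, we replace the exponential by a bijection of $\R$. Let $\beta\ge1$ be an integer, $\eps=2^{-\beta}$, and
\[
E(u)=\eps u+\frac{e^u}{1+\eps e^u},\qquad E'(u)=\eps+g(u),\qquad g(u)=\frac{e^u}{(1+\eps e^u)^2}.
\]
On $\R$ we have $\eps\le E'\le1/\eps$ and $0<E(0)<1$. So $E$ and its inverse are $2^\beta$-Lipschitz, and $|E^{\pm1}(u)|\le2^\beta(1+|u|)$.

A \emph{chain} of length $r\ge0$ is a composition $F=\phi_r\circ\dots\circ\phi_1$ in which each $\phi_i$ is $E$, $E^{-1}$, or a real affine map whose slope has modulus in $[\eps,1/\eps]$. We write $y_i=\phi_i\circ\dots\circ\phi_1$, with $y_0$ the identity. The next lemma is a bounded distortion estimate of the kind used in one-dimensional dynamics.

\begin{lem}\label{lem:distortion}
Consider a chain of length $r\le m$, where $m\ge1$. For $v\in\R$ put
\[
\ell=\min_{0\le i\le r}\frac{1+|y_i(v)|}{|y_i'(v)|},\qquad\varrho=\frac{\ell}{3360\,m\beta}.
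\]
Every $y_i$ extends holomorphically to the disc $|z-v|<\varrho$, where
\[
\tfrac12\le\Big|\frac{y_i'(z)}{y_i'(v)}\Big|\le2,\qquad|y_i(z)-y_i(v)|\le\tfrac12\big(1+|y_i(v)|\big).
\]
\end{lem}

\begin{proof}
For real $u_0$ put $q(u_0)=(1+|u_0|)/(210\beta)$. We first show that $E$ is holomorphic on the disc $|u-u_0|<q(u_0)$ and satisfies $|E'(u)-E'(u_0)|\le E'(u_0)$ there.

If $|u_0|\le20\beta$, then $q(u_0)\le\frac1{10}$. The number $(1+\eps e^u)/(1+\eps e^{u_0})$ is a convex combination of $1$ and $e^{u-u_0}$. Hence both it and $e^{u-u_0}$ are within $0.11$ of $1$, and $|g(u)/g(u_0)-1|\le1$. If $|u_0|>20\beta$, then $|\operatorname{Re}u|\ge10\beta$ on the disc. Hence $|\eps e^u|\le\frac12$ or $|\eps e^u|\ge2$, and $|g(u)|\le4\eps^{-2}e^{-10\beta}\le\eps/2$. This proves the assertion in both cases. By the Schwarz lemma,
\[
\Big|\frac{E'(u)}{E'(u_0)}-1\Big|\le\frac{|u-u_0|}{q(u_0)} .
\]

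Let $\delta=1/(8m)$. On the disc of radius $2\delta q(u_0)$ about $u_0$, the right side is at most $2\delta\le\frac14$. By the contraction principle, $E^{-1}$ extends holomorphically to the disc of radius $\delta q(u_0)E'(u_0)$ about $E(u_0)$, with values in the former disc. Its derivative there differs from its value at the center by a relative error of at most $2\delta/(1-2\delta)\le4\delta$.

We now prove by induction that $y_i$ is holomorphic on $|z-v|<\varrho$ and
\[
(1-4\delta)^i\le|y_i'(z)/y_i'(v)|\le(1+4\delta)^i .
\]
These bounds lie in $[\frac12,2]$. If they hold for $i$, then
\begin{equation}\label{eq:move}
|y_i(z)-y_i(v)|<2\varrho|y_i'(v)|\le\delta q(y_i(v)).
\end{equation}
This gives the induction step when $\phi_{i+1}=E$. If $\phi_{i+1}=E^{-1}$, put $u_0=y_{i+1}(v)$. Then
\[
2\varrho|y_i'(v)|=2\varrho|y_{i+1}'(v)|E'(u_0)\le\delta q(u_0)E'(u_0),
\]
so the estimate for the inverse applies. Affine maps do not change the ratio of derivatives. The last inequality of the lemma follows from \eqref{eq:move}.
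\end{proof}

\subsection{Recovering a Chain from Samples}

Let $b\ge2$ be an integer and $G=2^{22}b$. The points $\pm((1+1/G)^t-1)$, $t=0,1,2,\dots$, divide $\R$ into closed intervals. Those meeting $[-2^b,2^b]$ are called \emph{cells}. There are $O(b^2)$ cells, they lie in $[-2^{b+1},2^{b+1}]$, and each cell $I$ satisfies
\begin{equation}\label{eq:cell}
\max\Big\{\frac1G,\frac{1+|y|}{2G}\Big\}\le|I|\le\frac{1+|y|}G\qquad(y\in I).
\end{equation}
Let $\gamma_{I,0}<\dots<\gamma_{I,b}$ be equally spaced points of $I$ that include its endpoints. For each pair $\pi=(i,I)$ with $0\le i\le r$, and each $0\le l\le b$, define the \emph{samples}
\begin{equation}\label{eq:samples}
z_{\pi,l}=\phi_1^{-1}\circ\dots\circ\phi_i^{-1}(\gamma_{I,l}),\qquad
w_{\pi,l}=\phi_r\circ\dots\circ\phi_{i+1}(\gamma_{I,l})=F(z_{\pi,l}).
\end{equation}

\begin{lem}\label{lem:interp}
Let $m\ge\max\{1,r\}$ and $b\ge\max\{2,m\beta\}$. There is a quotient of polynomials $\Psi$ in $O(b^4)$ variables, of degree $b^{O(1)}$ and depending only on $r$ and $b$, with the following property. Let $F$ be a chain of length $r$, and suppose that $|y_i(v)|\le2^b$ for all $i$. If real numbers $\tilde v,\tilde z_{\pi,l},\tilde w_{\pi,l}$ are within $\eta=2^{-20b}$ of $v,z_{\pi,l},w_{\pi,l}$, then the denominator of $\Psi$ does not vanish at $(\tilde v,\tilde z,\tilde w)$, and
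\[
|\Psi(\tilde v,\tilde z,\tilde w)-F(v)|\le2^{-b}.
\]
\end{lem}

\begin{proof}
Let $P_\pi$ be the value at $\tilde v$ of the Lagrange interpolant of the points $(\tilde z_{\pi,l},\tilde w_{\pi,l})$, $0\le l\le b$. Put $d_\pi=((v-z_{\pi,0})^2+(v-z_{\pi,b})^2)^{1/2}$, and define $\tilde d_\pi$ in the same way from the perturbed data. Using inverse distance weights \cite{Shepard}, set
\[
\Psi=\frac{\sum_\pi\tilde d_\pi^{\,-2a}P_\pi}{\sum_\pi\tilde d_\pi^{\,-2a}},\qquad a=C_2b^2,
\]
where $C_2$ is a large integer. There are $O(b^3)$ pairs $\pi$. After clearing the factors $\tilde d_\pi^{\,2a}$ and the differences of nodes, the degree is $b^{O(1)}$.

\emph{Bounds for all pairs.} The maps $y_i$ and their inverses are $2^b$-Lipschitz. Put $h=\ell/G$, with $\ell$ and $\varrho$ as in Lemma~\ref{lem:distortion}. Then $\ell\ge2^{-b}$, and
\[
\varrho\ge1000h,\qquad\eta\le\frac{2^{-b}}{100Gb}\le\frac h{100b}.
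\]
For a fixed $\pi$, the nodes $z_{\pi,l}$ are $2^{-b}/(Gb)$-separated by \eqref{eq:cell}, and the perturbed nodes keep half of this separation. In particular $\tilde d_\pi>0$, and no denominator vanishes. All samples have modulus at most $2^{O(b)}$, so Lagrange's formula gives
\begin{equation}\label{eq:crude}
|P_\pi-F(v)|\le2^{O(b^2)}.
\end{equation}

\emph{Pairs with $d_\pi>8h$.} Choose $i$ attaining the minimum that defines $\ell$, and a cell $I$ containing $y_i(v)$. By \eqref{eq:cell}, $|I|\le h|y_i'(v)|$. By Lemma~\ref{lem:distortion}, $y_i^{-1}(I)$ is an interval of length at most $2h$ containing $v$. So $\pi_*=(i,I)$ satisfies $\tilde d_{\pi_*}\le3h$. A pair with $d_\pi>8h$ has $\tilde d_\pi\ge7h$, and its normalized weight is at most $(3/7)^{2a}$. By \eqref{eq:crude}, these pairs together contribute at most $2^{-b-1}$ to $|\Psi-F(v)|$ when $C_2$ is large.

\emph{Pairs with $d_\pi\le8h$.} Let $\pi=(i,I)$ be such a pair. Its nodes are within $8h$ of $v$, since $y_i$ is monotone. By Lemma~\ref{lem:distortion}, $1+|\gamma_{I,0}|\ge\frac12(1+|y_i(v)|)$. Hence \eqref{eq:cell} gives
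\[
|I|\ge\frac{1+|y_i(v)|}{4G}\ge\frac h4|y_i'(v)|,
\]
and the derivative bound gives $|z_{\pi,l}-z_{\pi,l'}|\ge|l-l'|h/(8b)$. Consequently
\[
|\tilde z_{\pi,l}-\tilde z_{\pi,l'}|\ge\frac{|l-l'|h}{16b},\qquad|\tilde v-\tilde z_{\pi,l}|\le9h .
\]
The moduli of the Lagrange basis polynomials at $\tilde v$ thus sum to at most
\[
(144b)^b\sum_{l=0}^b\frac1{l!\,(b-l)!}=\frac{(288b)^b}{b!}\le(288e)^b\le2^{10b}.
\]
On the disc of Lemma~\ref{lem:distortion} we have $|F|\le2^{b+1}$. Cauchy's estimate gives $|F^{(b+1)}|/(b+1)!\le2^{b+1}(900h)^{-b-1}$ within distance $10h$ of $v$. Also, $|\tilde w_{\pi,l}-F(\tilde z_{\pi,l})|\le(1+2^b)\eta$ and $|F(\tilde v)-F(v)|\le2^b\eta$. By the remainder formula for interpolation,
\[
|P_\pi-F(v)|\le2^{b+1}100^{-b-1}+2^{10b}(1+2^b)\eta+2^b\eta\le2^{-b-1}.
\]
Since $\Psi$ is a convex combination of the $P_\pi$, the lemma follows.
\end{proof}

\subsection{Halving the Formula}

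A \emph{reversible formula} in the variables $\theta_1,\dots,\theta_p$ has variables or real constants at its leaves, and gates
\[
u+v,\quad u-v,\quad\theta_iu,\quad u/\theta_i,\quad E(u),\quad E^{-1}(u).
\]
It defines a function on $\Theta=\{\theta\in\R^p:\eps\le|\theta_i|\le1/\eps\text{ for all }i\}$. Solving a gate for one of its inputs gives again a single gate from this list.

Let $\Delta(m,b)\ge1$ be the least bound with the following property: every reversible formula with at most $m$ gates and constants in $[-2^b,2^b]$ is within $2^{-b}$, on $\Theta$, of a quotient of degree at most $\Delta(m,b)$ whose denominator has no zero on $\Theta$. This bound is nondecreasing in $m$ and $b$.

\begin{lem}\label{lem:halve}
For integers $m\ge1$ and $b\ge\max\{2,m\beta\}$, we have $\log\Delta(m,b)\le C\log(2m)\log b$.
\end{lem}

\begin{proof}
We have $\Delta(0,b)=1$, and we will show that
\begin{equation}\label{eq:rec}
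\Delta(m,b)\le b^C\,\Delta(\lfloor m/2\rfloor,1600b).
\end{equation}
The recursion ends after at most $\log(2m)$ steps. During these steps the second argument stays below $b(2m)^{11}\le b^{O(1)}$, so the lemma follows.

We use a simple fact about substitution. If quotients of degree at most $\Delta$ are substituted into a quotient of degree $\Delta'$ in $\nu$ variables, then clearing denominators gives degree at most $\nu\Delta'\Delta$. The new denominator is nonzero wherever the inner denominators and the evaluated outer denominator are nonzero.

Consider a formula with at most $m$ gates and constants in $[-2^b,2^b]$. We may assume that it has more than $m/2$ gates. Each gate increases the largest value of $1+|u|$ by a factor of at most $2^{\beta+1}$, so all node values have modulus at most $2^{4b}$ on $\Theta$. Choose a lowest gate whose subformula $V$ has more than $m/2$ gates. Each argument of this gate has at most $m/2$ gates, and fewer than $m/2$ gates lie outside $V$.

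First we approximate $V$ within $2^{-80b}$. Approximate the arguments of its top gate within $2^{-1600b}$. If the gate is arithmetic, apply it to these approximants. If it is $E^{\pm1}$, apply Lemma~\ref{lem:interp} to this chain of length one, with $80b$ in place of $b$; its samples do not depend on $\theta$. In both cases the degree is at most $b^C\Delta(\lfloor m/2\rfloor,1600b)$.

For fixed $\theta\in\Theta$, the gates on the path from $V$ to the root form a chain $F$, and the formula has the value $F(V)$. Consider the samples \eqref{eq:samples} of $F$, with $4b$ in place of $b$. As functions of $\theta$, they are reversible formulas. For $w_{\pi,l}$, feed a constant into the upper part of the path. For $z_{\pi,l}$, feed it into the inverted lower part. In either case each gate outside $V$, including those in the subformulas attached to the path, is used at most once. So the samples have at most $m/2$ gates, and their constants have modulus at most $2^{4b+1}$. They can be approximated within $2^{-80b}$ with degree at most $\Delta(\lfloor m/2\rfloor,80b)$.

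Substitute the approximants of $V$ and of the samples into the function $\Psi$ of Lemma~\ref{lem:interp}, taken with $4b$ in place of $b$. The result is within $2^{-4b}$ of $F(V)$ on $\Theta$, which proves \eqref{eq:rec}.
\end{proof}

A \emph{shape} is an EML tree whose parameters are left unspecified. For a shape of size at most $n$, we list the parameters in a vector $\theta\in\R^{6n}$, padded with zeros, and write $T_\theta$ for the resulting tree.

\begin{lem}[Rational approximation]\label{lem:rational}
Let $n,B\ge2$ and let $b_0\ge1$ be an integer. There is a map $\theta\mapsto\theta'$ of $\R^{6n}$ with the following property. For each shape of size at most $n$ and each $x\in\Omega$, there is a quotient $\mathcal R_x$ of degree at most $\Delta$, where
\[
\log\Delta\le C\log n\,\log(nb_0\log B),
\]
such that, whenever $T_\theta$ is $B$-bounded, the denominator of $\mathcal R_x$ is nonzero at $\theta'$ and $|\mathcal R_x(\theta')-T_\theta(x)|\le2^{-b_0}$.
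\end{lem}

\begin{proof}
Take $\beta=\lceil C_3n\log B\rceil+b_0+1$ with $C_3$ large. Define $\theta'$ by replacing each entry of modulus less than $\eps$ by $\eps$. If $T_\theta$ is $B$-bounded, then $\theta'\in\Theta$. Replace $\exp$ and $\ln$ in the shape by $E$ and $E^{-1}$, and regard the coordinates of $x$ as constants. This gives a reversible formula $U_x$ with at most $9n$ gates.

We compare $U_x(\theta')$ with $T_\theta(x)$. For all real $u$,
\[
|E(u)-e^u|\le\eps(|u|+e^{2u}).
\]
For $y\in[1/(2B),2B]$, this gives $|E(\ln y)-y|\le C\eps B^2$. Since $E'\ge c/B$ on $[\ln y-1,\ln y+1]$, it follows that $|E^{-1}(y)-\ln y|\le C\eps B^3$.

All node values of $T_\theta$ have modulus at most $2B^2$. Suppose that the inputs of an atom are reproduced with error at most $t$, where $\eps\le t\le B^{-C_4}$ and $C_4$ is a large absolute constant. The two affine expressions inside the atom are then reproduced with error $B^{O(1)}t$. In particular, the new input of $E$ lies in $[-B^{O(1)},\ln(2B)]$, and that of $E^{-1}$ lies in $[1/(2B),2B]$. On these intervals $\exp$ and $\ln$, respectively, are $2B$-Lipschitz. By the preceding estimates, the output is reproduced with error at most $B^{C_4}t$. For $C_3\ge C_4$, induction on the depth gives
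\[
|U_x(\theta')-T_\theta(x)|\le B^{C_4n}\eps\le2^{-b_0-1}.
\]
Now apply Lemma~\ref{lem:halve} to $U_x$ with $m=9n$ and $b=9n\beta$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Put $\Lambda=n\log n\log(n\log B)\ge n$. Let $M=\lceil(C_5\Lambda)^{1/d}\rceil$ and $\mu=M^d$, where $C_5\ge6$ will be chosen last. No other constant depends on $C_5$.

\textbf{Step 1. A family of targets.}
Divide $\Omega$ into $\mu$ cubes of side $1/M$, with centers $x^1,\dots,x^\mu$. Fix a smooth function $\varphi$ with $\varphi(0)=1$ and support in $[-\frac1{4s},\frac1{4s}]^d$. For a suitable $c_0=c_0(s,d)>0$, the functions
\[
f_\omega(x)=c_0M^{-s}\sum_{i=1}^\mu\omega_i\,\varphi\big(M(x-x^i)\big),\qquad\omega\in\{-1,1\}^\mu,
\]
belong to $\mathcal U_s$. With $\mathbf e_1$ the first coordinate vector, define
\[
L_ig=\sum_{l=0}^k(-1)^l\binom kl\,g\Big(x^i+\frac l{2sM}\mathbf e_1\Big).
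\]
All points in this sum lie in the $i$th cube, and only $x^i$ lies in the support of $f_\omega$. Thus $L_if_\omega=c_0M^{-s}\omega_i$. Moreover, $|L_ig|\le M^{-k}\|g\|_{W^{k,\infty}(\Omega)}$ for $g\in C^k(\Omega)$.

Suppose that every $f_\omega$ is within $\frac12c_0M^{k-s}$, in $W^{k,\infty}(\Omega)$, of a $B$-bounded tree $T^\omega$ of size at most $n$. Then
\begin{equation}\label{eq:margin}
\omega_iL_iT^\omega\ge\tfrac12c_0M^{-s}\qquad\text{for all }i\text{ and }\omega .
\end{equation}

\textbf{Step 2. Counting signs.}
Choose a positive integer $b_0\le C\log\mu$ with $2^{k-b_0}<\frac12c_0M^{-s}$. Fix a shape. In the expression $L_iT_\theta$, replace each of the $k+1$ values of the tree by the quotient from Lemma~\ref{lem:rational}. This gives a quotient of degree at most $(k+1)\Delta$. Let $p_i$ be the product of its numerator and denominator, so that $\deg p_i\le2s\Delta$. If $T^\omega$ has this shape and parameters $\theta$, then \eqref{eq:margin} shows that $\omega_ip_i(\theta')>0$ for all $i$.

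There are at most $\sum_{j\le n}4^jd^{j+1}\le C^n$ shapes, and $\mu\ge6n$. By Lemma~\ref{lem:warren},
\[
2^\mu\le C^n(C\Delta\mu)^{6n}.
\]

\textbf{Step 3. Conclusion.}
Taking logarithms and using the bound on $\Delta$, we get $\mu\le C\Lambda+Cn\log n\log\mu$. Since $C_5\Lambda\le\mu\le2^dC_5\Lambda$ and $\log\Lambda\le C\log(n\log B)$, this yields
\[
C_5\Lambda\le C(1+\log C_5)\Lambda ,
\]
which is false for a large $C_5=C_5(s,d)$. Hence some $f_\omega$ is at distance more than $\frac12c_0M^{k-s}\ge c\Lambda^{-(s-k)/d}$ from every $B$-bounded tree of size at most $n$.
\end{proof}

\end{document}
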